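# The Optimal Number of Product Modes for Two Correlated Leaky Integrate-and-Fire Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two neurons share input, their joint membrane potential density does not factorize, and non-perturbative calculations represent it as a sum of products of single-neuron modes. Here we determine how short such a sum can be. We consider two leaky integrate-and-fire neurons without refractory period, driven by white noise with a fixed correlation $0<c<1$. The least number of products that approximates the stationary density within $\varepsilon$ in $L^q$, $1\le q\le2$, is $(\kappa_q(c)+o(1))\log^2(1/\varepsilon)$ as $\varepsilon\to0$. The constant is explicit and depends on no model parameter except $c$. In contrast, $n$ eigenfunctions of the single-neuron Fokker–Planck operator, with eigenvalues of modulus at most $\Lambda$, leave an $L^1$ error of order at least $(n+\Lambda)^{-3}$ for every choice of coefficients.

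## I. Introduction.

Shared synaptic input makes the activity of two neurons statistically dependent. For leaky integrate-and-fire (LIF) neurons with weakly correlated input, linear response theory describes the outcome [1]. At stronger correlation one has to solve a two-dimensional Fokker–Planck equation, for instance on a grid [2]. Deniz and Rotter [3] instead expanded the stationary density as $\sum S_{ij}f_i(x)g_j(y)$ in eigenfunctions of the two single-neuron operators, and reported fast numerical convergence. In a sequel on Poisson input [4] they changed the basis, and observed that only a few singular values of the joint distribution are appreciable. This raises the question of how much can be gained by a better choice of modes. We answer it for white-noise input, in the limit of high accuracy, with an upper and a lower bound whose constants agree.

The answer is governed by a corner singularity, whose exponent is known from exit problems for planar Brownian motion [5,6]. For solutions of elliptic equations with point singularities, graded piecewise polynomials give polylogarithmic upper bounds on tensor ranks [7,8]. Precise root-exponential rates have been studied for the different problem of rational approximation at corners [9,10]. The closest result to ours is due to Laptev [11], who used a method of Widom [12] to find the singular value asymptotics of the explicit kernels $X^\beta Y^\gamma/(X+Y)^\alpha$. We use his theorem as an input. The LIF density is not explicit, it has four singular points coupled by the reset, and subleading singularities at these points contribute to the leading constant. To our knowledge, no lower bound on its approximate rank was known.

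## II. Model and Theory.

In the dimensionless voltages of [3], the two neurons obey

$$dx=-\frac{x}{\tau_1}\,dt+\frac{dW_1}{\sqrt{\tau_1}},\qquad dy=-\frac{y}{\tau_2}\,dt+\frac{dW_2}{\sqrt{\tau_2}},$$

where the Wiener processes have correlation $c\in(0,1)$. On reaching its threshold $x_t$, the first voltage is instantly reset to $x_r<x_t$, and likewise for the second. Input means and variances are absorbed into the thresholds and resets. The two neurons need not be identical.

We use the distances to threshold $u=\sqrt{\tau_1}(x_t-x)$ and $v=\sqrt{\tau_2}(y_t-y)$, which range over $\Omega=(0,\infty)^2$. The resets are at $u=a>0$ and $v=b>0$. The Fokker–Planck operator is

$$\mathcal Lf=\mathcal Df-\partial_u(m_1f)-\partial_v(m_2f),\qquad \mathcal D=\tfrac12\partial_u^2+c\,\partial_u\partial_v+\tfrac12\partial_v^2,$$

with $m_1(u)=x_t/\sqrt{\tau_1}-u/\tau_1$ and $m_2(v)=y_t/\sqrt{\tau_2}-v/\tau_2$. By Itô's formula, the stationary law $P$ satisfies

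$$\int\mathcal L^\dagger\psi\,dP=0\quad\text{whenever }\ \psi(0,v)=\psi(a,v),\ \ \psi(u,0)=\psi(u,b),\tag{1}$$

for smooth $\psi$ of compact support in $\overline\Omega$. This is the weak form of the boundary value problem of [3]. Apart from Eq. (1), we use only that the marginals of $P$, which are explicit [3], have bounded densities with Gaussian tails. We also write $P$ for the density.

A function has *rank* at most $n$ if it equals $\sum_{j=1}^nF_j(u)G_j(v)$ for some complex-valued $F_j,G_j$. An expansion with an $n\times n$ coupling matrix has rank at most $n$ in any basis. Let $n_q(\varepsilon)$ be the least rank of a function within $\varepsilon$ of $P$ in $L^q(\Omega)$. Put

$$\theta=\arccos c,\qquad \alpha=\pi-\theta,\qquad p=\frac{\pi}{\alpha}\in(1,2),\qquad L=\log\frac1\varepsilon .$$

**Theorem 1.** *Fix $0<c<1$, $1\le q\le2$ and all parameters of the two neurons. Then*

$$\lim_{\varepsilon\to0}\frac{n_q(\varepsilon)}{L^2}=\kappa_q(c):=\frac1{2\pi\theta}\left(\frac1{p+2/q}+\frac2{p+2+2/q}\right).\tag{2}$$

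*Equivalently, the smallest error attainable with $n$ products is $\exp[-(1+o(1))\sqrt{n/\kappa_q}\,]$.*

Throughout, $C$ denotes constants that may depend on the model parameters but not on $\varepsilon$.

The first step of the proof removes the kinks of $P$ along the reset lines. Extend functions on $\Omega$ by zero. Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ near $0$ and is supported in $|u|<\min(a,b)/2$. Define

$$R_1f(u,v)=\chi(u-a)f(u-a,v),\qquad R_2f(u,v)=\chi(v-b)f(u,v-b),$$

$$Q=ZP,\qquad Z=(1+R_1)(1+R_2).$$

Since $R_1^2=R_2^2=0$, we have $Z^{-1}=(1-R_1)(1-R_2)$. Both $Z$ and $Z^{-1}$ preserve rank and are bounded on $L^q$.

**Lemma 1.** *$Q$ is locally in $W^{2,m}$ up to the boundary for some $m>2$. In particular it is $C^1$ on $\overline\Omega$. It vanishes on $\partial\Omega$, and $0\le P\le Q\le Ce^{-(u^2+v^2)/C}$.*

Away from the four points $\{0,a\}\times\{0,b\}$, few modes are needed. For small $\rho>0$ let

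$$I_1=(0,\rho)\cup(a-\rho,a+\rho),\qquad I_2=(0,\rho)\cup(b-\rho,b+\rho).$$

**Lemma 2.** *For small $\varepsilon$ and $\rho$, the function $P\,\mathbf 1_{\Omega\setminus(I_1\times I_2)}$ is within $\varepsilon$ in $L^q$ of a function of rank at most $CL(\sqrt L+\log(1/\rho))$, with $C$ independent of $\rho$.*

Both lemmas are proved in Appendix A.

## III. Singularities at Threshold and Reset.

For $k,l\in\{0,1\}$ and $(u,v)$ near the origin, put $Q_{kl}(u,v)=Q(ka+u,lb+v)$. The drifts at threshold and reset differ by $h_1=a/\tau_1$ and $h_2=b/\tau_2$. Testing Eq. (1) with a function supported near the origin, plus its translates to the reset points, gives

$$\begin{aligned}
\mathcal LQ_{00}&=0&&(u,v>0),\\
(\mathcal L+h_1\partial_u)Q_{10}&=h_1\partial_uQ_{00}&&(v>0),\\
(\mathcal L+h_2\partial_v)Q_{01}&=h_2\partial_vQ_{00}&&(u>0),\\
(\mathcal L+h_1\partial_u+h_2\partial_v)Q_{11}&=h_1\partial_uQ_{01}+h_2\partial_vQ_{10}.
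\end{aligned}\tag{3}$$

The first three functions vanish on the boundaries of their domains. The last equation holds in a full neighborhood of the origin.

Let $\sigma=\sqrt{1-c^2}$, $\omega=e^{i\alpha}=-c+i\sigma$ and $z=u+\omega v=re^{i\varphi}$. Then $\mathcal D=2\sigma^2\partial_z\partial_{\bar z}$, and $\Omega$ is the sector $0<\varphi<\alpha$. Define $U_{00}=\operatorname{Im}z^p$ on $\Omega$. Define the other $U_{kl}$ as the homogeneous $C^1$ solutions of degree $p+k+l$ of

$$\mathcal DU_{10}=\partial_uU_{00},\qquad \mathcal DU_{01}=\partial_vU_{00},\qquad \mathcal DU_{11}=\partial_uU_{01}+\partial_vU_{10},\tag{4}$$

with the domains, boundary conditions and zero extensions of Eq. (3). They exist and are unique because $p$ is not an integer. In particular $U_{kl}(u,v)=U_{lk}(v,u)$.

Call a function *elementary* if, in each of the four quadrants, it is a finite linear combination of terms $u^{n_1}v^{n_2}z^\beta\log^mz$ and their complex conjugates. Here $n_1,n_2,m$ are nonnegative integers and $\beta$ is real. The *degree* of such a term is $n_1+n_2+\beta$.

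**Lemma 3.** *There is $A>0$ such that, for every large $N$, $Q_{kl}=Ah_1^kh_2^lE_{kl}+O(r^N)$. Here $E_{kl}$ is elementary, and is the sum of $U_{kl}$, a function that is polynomial in each quadrant, and terms of degree greater than $p+k+l$.*

(See Appendix B.) Each voltage can approach a singular point in three ways: $u$, $a+u$ or $a-u$ with $u\downarrow0$, and likewise for $v$. We label these *channels* by $0,+,-$. The functions $E_{kl}$ then form a $3\times3$ matrix $\mathbf E(u,v)$ for $u,v>0$. For example, $\mathbf E_{-0}(u,v)=E_{10}(-u,v)$ and $\mathbf E_{+-}(u,v)=E_{11}(u,-v)$. When speaking of its rank, we regard $\mathbf E$ as one function whose two variables each range over three disjoint intervals.

Write $\equiv$ for equality up to a function of finite rank. For $u,v>0$, $|\phi|<\pi$ and $\mu,\beta-\mu\notin\mathbb Z$, the Mellin–Barnes formula reads

$$(u+e^{i\phi}v)^\beta\equiv\frac1{2\pi}\int_{\mathbb R}\mathcal M_\beta(\zeta)\,u^{-\zeta}v^{\beta+\zeta}\,d\xi,\qquad \mathcal M_\beta(\zeta)=e^{i\phi(\beta+\zeta)}\frac{\Gamma(\zeta)\Gamma(-\beta-\zeta)}{\Gamma(-\beta)},\tag{5}$$

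where $\zeta=-\mu+i\xi$. The omitted residues are finitely many binomial terms $u^mv^{\beta-m}$ and $u^{\beta-m}v^m$. Differentiation in $\beta$ produces the logarithms.

In the two quadrants where the coordinates have equal sign we need $\phi=\pm\alpha$, and in the other two $\phi=\pm\theta$. By Stirling's formula, $\mathcal M_\beta$ is then bounded by a power of $|\xi|$ times $e^{-\theta|\xi|}$ and $e^{-\alpha|\xi|}$, respectively. Note that $\alpha>\theta$ because $c>0$.

Put $u=e^{-s}$, $v=e^{-t}$, $\mu_0=p/2$ and $\mu_\pm=p/2+1$. Lemma 3 and Eq. (5) give

$$\mathbf E_{ij}\equiv e^{-\mu_is-\mu_jt}\int M_{ij}(\xi)e^{i\xi(s-t)}\frac{d\xi}{2\pi}+\sum t^me^{-\mu's-\mu''t}\int M'(\xi)e^{i\xi(s-t)}\frac{d\xi}{2\pi}.\tag{6}$$

The matrix $M$ comes from the $U_{kl}$. The sum is finite, and each of its terms has $\mu'>\mu_i$ and $\mu''>\mu_j$. All the *symbols* $M_{ij}$ and $M'$ are bounded by $C(1+|\xi|)^Ce^{-\theta|\xi|}$. The next lemma, proved in Appendix C, shows that no channel is redundant.

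**Lemma 4.** *$M(\xi)$ is Hermitian. For large $|\xi|$, its smallest eigenvalue is at least $C^{-1}|\xi|^{-p-3}e^{-\theta|\xi|}$.*

## IV. Counting the Modes.

The constant in Eq. (2) has a phase-space interpretation. In the $L^q$ norm, channel $i$ has size about $e^{-(2\mu_i+2/q)s-\theta|\xi|}$ at position $s>0$ and frequency $\xi$. This exceeds $\varepsilon$ on a triangle of area $L^2/[\theta(2\mu_i+2/q)]$, and each mode occupies an area $2\pi$. Appendix D proves the corresponding precise statement.

**Lemma 5.** *Fix $N$ and $1\le q\le2$.*

*(i) $\mathbf E$ is within $\varepsilon$ in $L^q((0,1)^2)$ of a function of rank $(\kappa_q+o(1))L^2$.*

*(ii) Fix $0<\delta<1/20$. For small $\varepsilon$, every function within $\varepsilon^{1-\delta/2}$ of $\mathbf E$ in $L^q((0,\varepsilon^\delta)^2)$ has rank at least $(1-20\delta)\kappa_qL^2$.*

*Proof of Theorem 1.* Fix $N>20$ and take $\rho=\varepsilon^{1/N}$. By Lemma 3, the restriction of $Q$ to $I_1\times I_2$ agrees with $\mathbf E$ up to $O(\varepsilon)$, after each row and column is multiplied by a nonzero constant. For small $\rho$, the operator $Z$ commutes with this restriction.

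Lemma 5(ii) with $\delta=1/N$ therefore gives $n_q(\varepsilon)\ge(1-20/N)\kappa_qL^2$ for small $\varepsilon$. Lemmas 2 and 5(i) give

$$\limsup_{\varepsilon\to0}n_q(\varepsilon)/L^2\le\kappa_q+C/N,$$

with $C$ independent of $N$, since constant factors in the accuracy do not affect this limit. Now let $N\to\infty$. ∎

## V. Relation to Eigenfunction Approaches.

The single-neuron eigenfunctions are far from optimal modes. They satisfy

$$\tfrac12F''-(m_1F)'=\lambda F\ \text{ on }(0,a),\qquad F(0)=0,\tag{7}$$

so the left side of the differential equation vanishes at threshold. For $P(\cdot,v)$ the same expression equals $-c\,\partial_u\partial_vP(0,v)$ at threshold, which is not identically zero. No choice of coefficients removes this mismatch.

**Theorem 2.** *Fix $0<c<1$ and the parameters of the two neurons. There is $C$ with the following property. If $n\ge1$ and $F_1,\dots,F_n$ satisfy Eq. (7) with complex $\lambda_1,\dots,\lambda_n$ of modulus at most $\Lambda$, then for arbitrary $G_1,\dots,G_n$,*

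$$\Big\|P-\sum_{j=1}^nF_j(u)G_j(v)\Big\|_{L^1(\Omega)}\ge\frac1{C(n+\Lambda)^3}.$$

(See Appendix E.) This covers the truncated matrix equation of [3] and every other way of choosing $S$. The proof does not require the eigenfunctions to be complete or the eigenvalues to be simple, both of which are delicate questions [13]. We do not claim that the exponent $3$ is optimal.

The order $L^2$ is already attained by simple modes. The construction in Lemma 2 with $\rho=\varepsilon^3$, discarding the region $u\in I_1$, uses $O(L^2)$ piecewise polynomials in $u$ on a mesh graded towards threshold and reset.

## VI. Discussion and Conclusions.

Accuracy $\varepsilon$ in $L^1$ forces $n+\Lambda\gtrsim\varepsilon^{-1/3}$ in the eigenfunction expansion. With the best modes, $(\kappa_1+o(1))\log^2(1/\varepsilon)$ products suffice, and no method can use asymptotically fewer. At $c=0.9$, the value used in the examples of [3], $\kappa_1\approx0.248$ and $\kappa_2\approx0.332$. The lower bound also applies to any model in which the two voltages are conditionally independent given a hidden variable with $n$ states.

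The first term of Eq. (2) comes from the corner where both neurons are at threshold. The second comes from the two sides of the reset. It is caused by the leak, through the factors $h_1$ and $h_2$, although its value does not depend on them. As $c\to1$ the constant diverges like $(1-c)^{-1/2}$. As $c\to0$ it stays positive, with $\kappa_1\to7/(12\pi^2)$, even though one product is exact at $c=0$.

These are statements about the density at fixed parameters and high accuracy. They do not conflict with the percent-level agreement found in [3], and they give no lower bound for a single observable such as the spike count correlation. Negative input correlations and refractory periods are not covered.

## Appendix A: Regularity of the stationary density

*Proof of Lemma 1.* The transpose of $R_1$ is $R_1^\dagger\psi(u,v)=\chi(u)\psi(u+a,v)$. If a test function $\psi$ vanishes on $\partial\Omega$, then $Z^\dagger\psi$ is admissible in Eq. (1). Shifts commute with $\mathcal D$, so

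$$(Z^\dagger)^{-1}\mathcal L^\dagger Z^\dagger=\mathcal D+\mathcal B.$$

Here $\mathcal B\psi(w)$ is a combination of values of $\psi$ and $\nabla\psi$ at points $w+e$, for finitely many fixed shifts $e$, with smooth coefficients of at most linear growth. Thus $\int(\mathcal D+\mathcal B)\psi\,dQ=0$. The measure $Q\ge P$ again has bounded marginal densities with Gaussian tails.

The map $z\mapsto z^p$ takes $\Omega$ onto a half plane and gives the Dirichlet Green function $G$ of $\mathcal D$ explicitly. Since $p>1$,

$$|\nabla G(w,w')|\le\frac{C}{|w-w'|},\qquad |G(w,w')|\le \frac{C(1+|w'|)}{|w-w'|}.$$

Take $\psi=\chi_0Gg$, where $\chi_0$ is a cutoff to a unit disc and $g\in C_c^\infty(\Omega)$. This function is smooth except at the origin, where $\nabla^k\psi=O(r^{p-k})$. Cutting it off at $r=\delta$ changes the integral by $O(\delta^{p-2})\,Q(r<\delta)=O(\delta^{p-1})$, so it is admissible. Since $\mathcal D\psi$ equals $\chi_0g$ plus terms of order at most one in $Gg$, we find that $Q$ has a density with

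$$Q(w)\le C(1+|w|)^C\sum_e\int_{|w'-w|\le C}\frac{Q(dw')}{|w'+e-w|}.$$

Three applications of Young's inequality give local bounds in $L^m$, first for $m<2$, then for $m<\infty$, and then for $m=\infty$. The constants grow polynomially in $|w|$, so the Gaussian bound follows from that of the marginals.

The same identity now writes $\chi_0Q$ as $G(\operatorname{div}F+F_0)$ with $F,F_0$ bounded and compactly supported. Hence $\chi_0Q\in H_0^1(\Omega)$, and $\mathcal DQ=-\mathcal B^\dagger Q$ is locally in $L^2$. In a sector of angle $\pi/p<\pi$, an $H^1$ solution of the Dirichlet problem with right side in $L^m$ is locally in $W^{2,m}$ for $2\le m<2/(2-p)$ [14]. Apply this with $m=2$, use Sobolev embedding, and apply it again with $m>2$. ∎

*Proof of Lemma 2.* By Lemma 1 we may discard everything outside $[0,C\sqrt L]^2$. Let $I\subset[0,C\sqrt L]$ be an interval of length $\ell\le1$ whose double $2I$ avoids $0$ and $a$.

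On $2I\times(0,\infty)$, the function $W=(1+R_2)P$ vanishes at $v=0$ and satisfies $\mathcal LW=\mathcal B_2W$, as above. The operator $\mathcal B_2$ is of first order, has bounded coefficients depending only on $v$, and involves shifts only in $v$. Therefore $W_j=\partial_u^jW$ satisfies

$$(\mathcal L+j/\tau_1)W_j=\mathcal B_2W_j.$$

Multiply by $\chi_1(u)^2W_j$, for a cutoff $0\le\chi_1\le1$ supported in $2I$, and integrate by parts. This gives

$$\|\chi_1\nabla W_j\|_2^2\le C\int_{u\in\operatorname{supp}\chi_1}\big(1+j+|\chi_1'|^2+|m_1\chi_1'|\big)W_j^2 .$$

The differentiation is justified by difference quotients. The drift $m_2$ contributes only its bounded derivative, and a cutoff at large $v$ can be removed because $m_2$ grows linearly.

Let $k\ge L$ be an integer, so that $|m_1|\le Ck$ on $2I$. Using $k$ nested cutoffs with $|\chi_1'|\le Ck/\ell$, we obtain

$$\|\partial_u^kP\|_{L^2(I\times(0,\infty))}\le(Ck/\ell)^k.$$

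Divide $I$ into a sufficiently large fixed number of pieces. On each piece, the Taylor polynomial in $u$ of degree $k-1$ has rank at most $k$ and $L^2$ error at most $C2^{-k}$.

The set $[0,C\sqrt L]\setminus I_1$ splits into $O(\sqrt L+\log(1/\rho))$ such intervals $I$. The remaining region $u\in I_1$, $v\notin I_2$ is treated with $u$ and $v$ exchanged. Summing the errors and passing from $L^2$ to $L^q$ is harmless if the number of intervals is at most a power of $L$. We may assume this, since for $\rho<\varepsilon^3$ the strips of width $\varepsilon^3$ can be discarded. Taking $k=\lceil 3L\rceil$ finishes the proof. ∎

## Appendix B: Local expansions

Let $\mathcal C$ be one of the cones in Eq. (3). Its homogeneous harmonic functions with zero boundary values have degrees in $p\mathbb Z$ for the quadrant, and in $\mathbb Z$ otherwise. We use two facts.

First, if $F$ is elementary of degree $d-2\ge0$, then $\mathcal DW=F$ has an elementary solution of degree $d$ that is $C^1$ in $\mathcal C$ and vanishes on $\partial\mathcal C$. To see this, invert $\partial_z\partial_{\bar z}$ term by term in each quadrant. The mismatches of $W$ and $\partial_\varphi W$ on the axes are combinations of $r^d\log^mr$. A mismatch $r^\beta$ is removed by a piecewise combination of $z^\beta$ and $\bar z^\beta$. Its coefficients solve a linear system and are meromorphic in $\beta$, with poles only at the degrees just listed. The Laurent coefficients at $\beta=d$ then remove the mismatches $r^d\log^mr$.

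Second, we use Kondrat'ev's theorem [15] in the following form. Suppose that $W\in H^1$ vanishes on $\partial\mathcal C$ and that $\mathcal DW=O(r^{d-2})$ near the vertex, with $d\ge2$. Then, for every $d'<d$, $W$ is a finite sum of homogeneous harmonic functions of $\mathcal C$ plus a remainder $W'$ with $|W'|+r|\nabla W'|=O(r^{d'})$.

By Lemma 1 and Eq. (3), $\mathcal DQ_{kl}=O(1)$. Apply the two facts repeatedly, each time inserting the expansion already obtained into the lower-order terms of Eq. (3). These terms have polynomial coefficients, so each step gains almost one order. This gives elementary expansions to every order, which may be differentiated once.

It remains to identify the first terms. In $\Omega$,

$$\mathcal LP=-\tfrac12\partial_uP(0,v)\,\delta(u-a)-\tfrac12\partial_vP(u,0)\,\delta(v-b)\le0,$$

so $P>0$ by the strong maximum principle. Harnack's inequality along the diagonal shows that $P$ does not vanish to infinite order at the origin. The lowest term of $Q_{00}$ is a multiple of $\operatorname{Im}z^{jp}$ for some $j\ge1$. Positivity forces $j=1$ and a coefficient $A>0$.

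The operator $\mathcal D$ maps the polynomials divisible by $v^2$ onto all polynomials, and likewise for $u^2$. Hence a source that is a polynomial times $\mathbf 1_{v>0}$ or $\mathbf 1_{u>0}$ has a $C^1$ solution of the same kind. By induction on the degree, all terms of $Q_{10}$ of degree below $p+1$ are polynomials times $\mathbf 1_{v>0}$, and similarly for $Q_{01}$. All terms of $Q_{11}$ of degree below $p+2$ are then sums of such functions and polynomials. At degrees $p+1$ and $p+2$, Eq. (3) reduces to Eq. (4) with the factors $Ah_1^kh_2^l$. This proves Lemma 3. ∎

## Appendix C: Positivity of the symbol

The $U_{kl}$ are real and satisfy $U_{kl}(u,v)=U_{lk}(v,u)$. So $M$ is Hermitian, $M(-\xi)=\overline{M(\xi)}$, and it suffices to let $\xi\to-\infty$. In this appendix $\zeta=-p/2+i\xi$, and $\mathcal M_\beta$ is taken with $\phi=\alpha$. From Eq. (5),

$$M_{00}=\frac{\cosh(\alpha\xi)\,|\Gamma(\zeta)|^2}{\Gamma(-p)}\asymp|\xi|^{-p-1}e^{-\theta|\xi|}.$$

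This is positive because $1<p<2$.

*Channels $0$ and $+$.* Let $g=i\bar\omega/\sigma$. For holomorphic $H(z)$, direct differentiation gives

$$\mathcal D(guH)=\partial_uH,\qquad\mathcal D(\bar gvH)=\partial_vH,\qquad \mathcal D(\sigma^{-2}uvH)=c\sigma^{-2}H+\bar gv\,\partial_uH+gu\,\partial_vH.\tag{8}$$

By Eqs. (4) and (8), $U_{kl}=\operatorname{Im}H_{kl}$ on $\Omega$, where for some constants $B_1,B_2,B_3$,

$$H_{00}=z^p,\qquad H_{10}=guz^p+B_1z^{p+1},\qquad H_{01}=\bar gvz^p+B_2z^{p+1},$$

$$H_{11}=\frac{uvz^p}{\sigma^2}+(gB_2u+\bar gB_1v)z^{p+1}-\frac{cg\,uz^{p+1}}{\sigma^2(p+1)}+B_3z^{p+2}.$$

As $\xi\to-\infty$, the symbols of the $\overline{H_{kl}}$ are exponentially smaller than $M_{00}$, so it is enough to consider the matrix $(H_{kl})$. Subtract $gu$ times its first row from the second, and then $\bar gv$ times the first column from the second. Since $\mu_+=\mu_0+1$, these are constant row and column operations on the symbol, and they preserve its Schur complement. The result is

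$$\begin{pmatrix}z^p&B_2z^{p+1}\\[2pt] B_1z^{p+1}&\ -\dfrac{cg\,uz^{p+1}}{\sigma^2(p+1)}+B_3z^{p+2}\end{pmatrix}.$$

Relative to $\mathcal M_p(\zeta)$, the off-diagonal symbols are $O(|\xi|^{-1})$ and the symbol of $z^{p+2}$ is $O(\xi^{-2})$. The symbol of $uz^{p+1}$ is

$$\mathcal M_{p+1}(\zeta)=\frac{\omega(p+1)}{p+1+\zeta}\,\mathcal M_p(\zeta).$$

Using $g\omega=i/\sigma$, we obtain

$$M_{++}-\frac{|M_{+0}|^2}{M_{00}}=\Big(\frac c{\sigma^3|\xi|}+O(\xi^{-2})\Big)M_{00}.$$

All entries of this $2\times2$ block are $O(M_{00})$. Its smallest eigenvalue is therefore at least $M_{00}/(C|\xi|)$.

*Channel $-$.* Put $d=p+2$. For $u,v<0$, the function $U_{11}$ is harmonic and symmetric, so it equals $Br^d\cos[d(\varphi-\pi-\alpha/2)]$. Equivalently, $U_{11}(-u,-v)=B\operatorname{Im}(\bar\omega z^d)$ on $\Omega$. Equation (5) then gives

$$M_{--}=B\,\frac{(p+1)(p+2)}{|\zeta-1|^2}\,M_{00}.$$

We must show that $B>0$. On the circle $r=1$,

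$$(\partial_\varphi^2+d^2)U_{11}=2\sigma^{-2}(\partial_uU_{01}+\partial_vU_{10}).$$

Multiply by $\cos[d(\varphi-\alpha/2)]$ and integrate over $|\varphi-\alpha/2|<\pi$. By symmetry the two sources contribute equally, so

$$2dB\sin(\pi d)=\frac4{\sigma^2}\int_0^\pi X\,\partial_vU_{10}\,d\varphi,\qquad X=\operatorname{Re}(i\omega z^{-d}).$$

By Eq. (8), $\partial_vX=\mathcal DY$ for $Y=\sigma^{-1}v\operatorname{Re}(\omega^2z^{-d})$. If a vector field is homogeneous of degree $-1$ and vanishes on $v=0$, its divergence integrates to zero over the half circle. Since $U_{10}$ and $Y$ vanish on $v=0$, we may integrate by parts:

$$\int_0^\pi X\partial_vU_{10}\,d\varphi=-\int_0^\pi U_{10}\mathcal DY\,d\varphi=-\int_0^\alpha Y\partial_uU_{00}\,d\varphi=-\frac p{\sigma^2}J.$$

Here, using $p\alpha=\pi$,

$$\begin{aligned}
J&=\int_0^\alpha\sin[(p-1)\varphi]\,\sin\varphi\,\cos(d\varphi-2\alpha)\,d\varphi\\
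&=\frac14\int_0^\alpha\big[\cos(4\varphi-2\alpha)+\cos(2p\varphi-2\alpha)-\cos(2\varphi-2\alpha)-\cos((2p+2)\varphi-2\alpha)\big]d\varphi\\
&=-\frac{\sin2\alpha}{8(p+1)}=\frac{c\sigma}{4(p+1)}.
\end{aligned}$$

Therefore

$$B=-\frac{pc}{2\sigma^3(p+1)(p+2)\sin\pi p}>0,$$

and $M_{--}\asymp\xi^{-2}M_{00}$.

Finally, $M_{-0}$ and $M_{-+}$ come from quadrants where the coordinates have opposite signs. They are $O(|\xi|^Ce^{-\alpha|\xi|})$, which is negligible because $\alpha>\theta$. This proves Lemma 4. ∎

## Appendix D: Singular values of the local expansion

*Comparison norms.* For $f\in L^2(0,\infty)$, with norm $\|f\|$, put

$$\hat f(\zeta)=\int_0^\infty f(s)e^{-i\zeta s}ds,\qquad\|f\|_{\vartheta,\nu}^2=\int\frac{|\hat f(\xi-i\nu)|^2}{\cosh\vartheta\xi}\,\frac{d\xi}{2\pi}.$$

For $\nu\ge0$ we have $\|f\|_{\vartheta,\nu}\le\|f\|$. For $\vartheta,\nu>0$, the substitution $X=e^{-\pi s/\vartheta}$ turns this quadratic form into that of the kernel $(XY)^{\nu\vartheta/\pi}/[\pi(X+Y)]$ on $L^2(0,1)$.

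Laptev's theorem [11] includes the following statement: for $\beta>0$, the kernel $(XY)^\beta/(X+Y)$ on $L^2(0,1)$ has $(1+o(1))L^2/(4\pi^2\beta)$ singular values above $\varepsilon$.

Fix $0<\gamma\le1$ and put $\nu_i=\mu_i+\gamma\le3$. For $f=(f_0,f_+,f_-)$ let $\|f\|_\vartheta^2=\sum_i\|f_i\|^2_{\vartheta,\nu_i}$. The number of eigenvalues of this form above $\varepsilon$ is then

$$(1+o(1))\,\frac\theta\vartheta\,\kappa L^2,\qquad\kappa=\sum_i\frac1{4\pi\theta\nu_i}.\tag{9}$$

For $\gamma=1/q$ we have $\kappa=\kappa_q$.

*An interpolation inequality.* Let $0<\lambda<1$, $\vartheta'>(1-\lambda)\vartheta$ and $\nu'\ge\nu>0$. If a scalar $f$ is supported in $[s_0,\infty)$, then

$$\|f\|_{\vartheta',\nu'}\le Ce^{-(\nu'-\nu)s_0}\|f\|_{\vartheta,\nu}^{1-\lambda}\|f\|^\lambda,\tag{10}$$

with $C$ independent of $s_0\ge0$ and locally uniform in $\nu'$.

To prove this, choose $0<\lambda_1<\lambda$ with $\vartheta'\ge(1-\lambda_1)\vartheta$. Hölder's inequality and Plancherel's theorem give

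$$\|f\|_{\vartheta',\nu'}\le C\|f\|_{\vartheta,\nu'}^{1-\lambda_1}\big(e^{-\nu's_0}\|f\|\big)^{\lambda_1}.$$

Next take $D$ large and $D'>\nu+D$. On the strip $\nu\le-\operatorname{Im}\zeta\le\nu+D$ we have $\operatorname{Re}\sqrt{\zeta^2+D'^2}=|\operatorname{Re}\zeta|+O(1)$. The $L^2$ three-lines theorem, applied to $\hat f(\zeta)\exp(-\frac\vartheta2\sqrt{\zeta^2+D'^2})$, gives

$$\|f\|_{\vartheta,\nu'}\le C\|f\|_{\vartheta,\nu}^{1-\lambda_2}\big(e^{-Ds_0}\|f\|\big)^{\lambda_2},\qquad\lambda_2=\frac{\nu'-\nu}D.$$

Once $D$ is so large that $(1-\lambda_1)(1-\lambda_2)\ge1-\lambda$, these two bounds imply Eq. (10).

Let $T=T_0+T_1$ be the operator on $L^2(0,\infty)^3$ whose kernel is $e^{-\gamma(s+t)}$ times the right side of Eq. (6), with $T_0$ the part containing $M$. Suppose that $(1-\lambda)\vartheta<\theta$, and write $[f]=\|f\|_\vartheta^{1-\lambda}\|f\|^\lambda$. For $f,g$ supported in $[s_0,\infty)$ we claim that

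$$|\langle g,T_0f\rangle|\le C[g][f],\qquad|\langle g,T_1f\rangle|\le Ce^{-\eta s_0}[g][f],\tag{11}$$

where $\eta>0$ does not depend on $\lambda$ or $\vartheta$.

Indeed, choose $\vartheta'$ between $(1-\lambda)\vartheta$ and $\theta$. All symbols are $O(1/\cosh\vartheta'\xi)$, so Cauchy–Schwarz and Eq. (10) apply. A factor $t^m$ differentiates $\hat f$. By Cauchy's formula, this costs only an arbitrarily small change of $\nu'$, for which the strict inequalities after Eq. (6) leave room.

*Lower bound.* Fix $0<\delta<1/20$ and put $s_0=\delta L$. Choose $0<\lambda<\min(\delta,\eta\delta)$ and then $\theta<\vartheta<\theta/(1-\lambda)$.

Translation by $s_0$ multiplies $\|f\|_\vartheta^2$ by at least $\varepsilon^{6\delta}$. By Eq. (9), there is a space of functions supported in $[s_0,\infty)$, of dimension at least $[(1-7\delta)^2(1-\delta)-o(1)]\kappa L^2$, on which

$$\|f\|_\vartheta^2\ge\varepsilon^{1-\delta}\|f\|^2.$$

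Again by Eq. (9), $\|f\|_{\theta/\delta}^2\le\varepsilon\|f\|^2$ holds on a subspace of codimension $(\delta+o(1))\kappa L^2$. For small $\varepsilon$, the intersection $V$ of these two spaces has dimension at least $(1-20\delta)\kappa L^2$.

To pass to $L^q$, we smooth the test functions by $\tilde f(s)=\int_0^se^{s'-s}f(s')\,ds'$. This keeps the support in $[s_0,\infty)$ and divides $\hat f(\zeta)$ by $1+i\zeta$. Hence $[\tilde f]\le[f]$, and $\|\tilde f\|_{L^{q'}}\le\|f\|$ for $2\le q'\le\infty$.

Use Lemma 4 at large $|\xi|$, where $\vartheta>\theta$ absorbs all powers of $|\xi|$, and the boundedness of $M$ elsewhere. This gives

$$\langle\tilde f,T_0\tilde f\rangle\ge C^{-1}\|f\|_\vartheta^2-C\|f\|_{\theta/\delta}^2.$$

For $f\in V$, the last term is at most $C\varepsilon^\delta\|f\|_\vartheta^2$. By Eq. (11), $|\langle\tilde f,T_1\tilde f\rangle|\le C\varepsilon^{\eta\delta-\lambda}\|f\|_\vartheta^2$. Thus, for small $\varepsilon$,

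$$|\langle\tilde f,T\tilde f\rangle|\ge C^{-1}\varepsilon^{1-\delta}\|f\|^2\qquad(f\in V).\tag{12}$$

A kernel of rank less than $\dim V$ annihilates $\tilde f$ for some nonzero $f\in V$. By Eq. (12) and Hölder's inequality, it differs from $T$ by at least $C^{-1}\varepsilon^{1-\delta}$, both in operator norm and in $L^q((s_0,\infty)^2)$.

For $\gamma=1/q$, multiplication by $e^{-\gamma(s+t)}$ is an isometry from $L^q(du\,dv)$ to $L^q(ds\,dt)$. The finite rank omitted in Eq. (6) does not depend on $\varepsilon$ and is absorbed by the slack in the constant $20$. This proves Lemma 5(ii).

Since $\delta$ is arbitrary, we also obtain, for every $\gamma$, a lower bound on the singular values of $T$:

$$\log s_n(T)\ge-(1+o(1))\sqrt{n/\kappa}.\tag{13}$$

*Upper bound.* Let $e_j$ be an orthonormal eigenbasis of the form $\|\cdot\|_\theta^2$, with decreasing eigenvalues $t_j>0$. By Eq. (9), $\log t_j\sim-\sqrt{j/\kappa}$. Equation (11) with $\vartheta=\theta$ and $s_0=0$ gives

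$$|\langle e_i,Te_j\rangle|\le C(t_it_j)^{(1-\lambda)/2}.$$

So for $\lambda<1/2$ we can write $T=\Delta K\Delta$, where $\Delta=\operatorname{diag}(t_j^{1/2-\lambda})$ and $K$ is Hilbert–Schmidt. Horn's inequality [16] states that $\prod_{j\le n}s_j(AB)\le\prod_{j\le n}s_j(A)s_j(B)$ for compact operators $A,B$. It gives $\prod_{j\le n}s_j(T)\le C^n\prod_{j\le n}t_j^{1-2\lambda}$. As $\lambda$ is arbitrary,

$$\sum_{j\le n}\log s_j(T)\le-\Big(\frac2{3\sqrt\kappa}-o(1)\Big)n^{3/2}.$$

Let $m=\lfloor(1-\delta)n\rfloor$. Subtract the lower bound for the sum over $j\le m$ that follows from Eq. (13). Since the singular values decrease,

$$(n-m)\log s_n(T)\le-\frac2{3\sqrt\kappa}\big(n^{3/2}-m^{3/2}\big)+o(n^{3/2}).$$

Letting $n\to\infty$ and then $\delta\to0$, we find $\log s_n(T)\sim-\sqrt{n/\kappa}$.

The singular value expansion of $T$, truncated after $(\kappa+o(1))L^2$ terms, therefore has error at most $\varepsilon$ in $L^2(ds\,dt)$. If $\gamma<1/q$, Hölder's inequality bounds the corresponding error for $\mathbf E$ in $L^q((0,1)^2)$ by $C\varepsilon$. Letting $\gamma\uparrow1/q$ proves Lemma 5(i). ∎

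## Appendix E: Lower bound for eigenfunctions

By boundary regularity, $P$ is smooth on $[0,a)\times(0,b)$. By Appendix B, $\partial_uP(0,v)\sim Ap\sigma v^{p-1}$ as $v\to0$, so this function is not constant. Choose $\psi\in C_c^\infty(0,b)$ with $\int\psi(v)\,\partial_u\partial_vP(0,v)\,dv\ne0$, and put $F(u)=\int P(u,v)\psi(v)\,dv$. Then $F(0)=0$, and $\mathcal LP=0$ implies

$$\big(\tfrac12F''-(m_1F)'\big)(0)\ne0.\tag{14}$$

For a function $f$, write $f^\circ(u)=f(u)\exp(-\int_0^um_1)$. Equation (7) becomes

$$(F_j^\circ)''-(m_1^2+m_1')F_j^\circ=-k_j^2F_j^\circ,\qquad k_j^2=-2\lambda_j,$$

and Eq. (14) becomes $(F^\circ)''(0)\neq0$. The transformation operator of Sturm–Liouville theory [17, Sec. 1.2] provides a smooth kernel $K(u,t)$, independent of the eigenvalue and with $K(u,0)=0$, such that

$$\mathcal Tf(u)=f^\circ(u)+\int_0^uK(u,t)f^\circ(t)\,dt$$

maps each $F_j$ to a multiple of $\sin(k_ju)/k_j$. For $k_j=0$ this means a multiple of $u$.

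Extend $\mathcal Tf$ to an odd function on $[-a/2,a/2]$. For $f=F$ the integral term is $O(u^3)$. So $\mathcal TF$ is $C^1$, is smooth on either side of $0$, and has a nonzero jump in its second derivative at $0$.

Let $h=\delta/(n+\Lambda)$ with $0<\delta<a/8$. The symmetric difference operator

$$\Delta_jf(u)=\tfrac14\big[2\cos(k_jh)f(u)-f(u+h)-f(u-h)\big]$$

annihilates $\mathcal TF_j$. Fix $\chi_2\in C_c^\infty(-a/4,a/4)$ equal to $1$ on $[-a/8,a/8]$, and define

$$\Psi=\Delta_1\cdots\Delta_n\big(\chi_2e^{i\pi u/h}\big)=\tilde\chi\,e^{i\pi u/h}.$$

Since $nh<a/8$, the function $\Psi$ is supported in $(-a/2,a/2)$. The $\Delta_j$ commute, so $\int\Psi\,\mathcal TF_j=0$ for every $j$.

The amplitude $\tilde\chi$ arises from $\chi_2$ by $n$ averaging steps with weights $\frac14,\frac12\cos(k_jh),\frac14$. Moreover,

$$\sum_j|\cos(k_jh)-1|\le Cn\Lambda h^2\le C\delta^2.$$

For small $\delta$, therefore, $|\tilde\chi(0)|\ge\frac12$, and $\tilde\chi$ and its first four derivatives are bounded independently of $n$ and $\Lambda$. Four integrations by parts on each side of $0$ give

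$$\Big|\int\Psi\,\mathcal TF\Big|=2\,|(F^\circ)''(0)|\,|\tilde\chi(0)|\,(h/\pi)^3+O(h^4)\ge h^3/C,$$

once $\delta$ is fixed small enough.

The functional $H\mapsto\int\Psi\,\mathcal T\big(\int H(\cdot,v)\psi(v)\,dv\big)$ is bounded on $L^1(\Omega)$, uniformly in $n$ and $\Lambda$. On $P-\sum_jF_jG_j$ it takes the value $\int\Psi\,\mathcal TF$. This proves Theorem 2. ∎
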